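# Linear Programming with Violations in Two and Three Dimensions, without Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ halfplanes, we want to minimize a linear function over the points that lie outside at most $k$ of them. Chan solved this problem in $O((n+k^2)\log n)$ expected time by covering the $(\le k)$-level with concave chains, obtained from a $k$-level algorithm or a shallow cutting. We give a short proof of the same bound that needs no levels, chain covers, or cuttings. The algorithm is always correct and accepts degenerate input. It splits the constraints at random into $2k+1$ groups, and then uses only sorting, planar convex hulls and halfplane intersections, and binary search in convex polygons.

Combined with standard data structures for polytopes and range reporting, the same argument solves the 3-d problem in $O((n+k^3)\log n)$ expected time. The previous bound was $O(n\log n+k^{11/4}n^{1/4}\log^{O(1)}n)$.

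**Key words.** computational geometry, linear programming, outliers, randomized algorithms

## 1 Introduction

**Motivation: separating imperfect data.** A line separating $n$ red and blue points in the plane, if there is one, can be found in linear time by linear programming (LP) [11, 20]. One mislabeled point may make the program infeasible. We would therefore like to tolerate $k$ errors, at little extra cost when $k$ is small.

**The problem and its background.** Let $H$ be a set of $n\ge2$ closed halfspaces in $\mathbb R^d$, and let $0\le k<n$. Write

$$V(q)=\{h\in H: q\notin h\},\qquad I_k=\{q\in\mathbb R^d: |V(q)|\le k\}.$$

*LP with at most $k$ violations* asks for the minimum of a linear function over $I_k$, or a report that $I_k$ is empty or the function is unbounded. We do not assume that the halfspaces have a common point. Running times refer to the real RAM, and expectations are over the algorithm's random choices.

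In the plane, Everett, Robert, and van Kreveld [13] obtained $O(n\log n+nk)$ time, and Matoušek [19] obtained $O(n\log n+k^3\log^2n)$. Chan's main theorem [3] gives $O((n+k^2)\log n)$ expected time.¹ His algorithm also lists the local minima of $I_0,\dots,I_k$. It covers the $(\le k)$-levels of the lower and upper halfplanes by $O(k)$ concave and convex chains and intersects the chains in pairs.

The hard part is to build the chains in $O(n\log n)$ time, and Chan gives two ways. The first uses the $O(nk)$ bound on the size of the $(\le k)$-level and constructs a random level by means of Brodal and Jacob's dynamic convex hulls [1]. The second uses Matoušek's shallow cuttings [18], constructed by Ramos's algorithm [23], followed by an interval coloring. Chan notes that a plain random sample could replace the cutting, but the algorithm may then err.

The simplest earlier route to the full theorem that we know is the second one, with Chan and Tsakalidis's later construction of shallow cuttings [4] substituted for Ramos's. That version is also deterministic. The dynamic algorithm of Glazenburg, van Kreveld, and Staals [16] still works with the chains, and a 2026 paper on robust classification [21] still quotes Chan's bounds in both two and three dimensions.

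¹ In the manuscript of October 21, 2004, Theorem 2.2 reads $O((n+k)\log n)$. This is a misprint: the abstract, the introduction, and the proof all have $k^2$.

**Main results.** Section 2 proves Chan's theorem without constructing or bounding any level. We find a point that is certain to lie to the left of $I_k$ and that violates $O(k)$ constraints in expectation. We call it a *pivot*. Every other local minimum lies on the boundary of a constraint that the pivot violates, so only $O(k)$ lines need to be searched. On each line, two more pivots enclose all the points of $I_k$. Between them only $O(k)$ constraints matter in expectation, and we sort these.

The analysis consists of a pigeonhole argument and two short lemmas, proved here. The only facts imported are Helly's theorem and textbook operations on convex polygons. Unlike the chains, pivots work in the same way in every dimension, and Section 3 obtains a better 3-d bound by adding one more round.

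| problem | Chan [3] | this paper |
|---|---|---|
| 2-d | $O((n+k^2)\log n)$ | $O((n+k^2)\log n)$ |
| 3-d | $O(n\log n+k^{11/4}n^{1/4}\log^{O(1)}n)$ | $O((n+k^3)\log n)$ |

Table 1: Expected running times. All the algorithms are Las Vegas.

For $k=n^{1/3}$, for example, the 3-d bound drops from roughly $n^{7/6}$ to $O(n\log n)$. It is within a logarithmic factor of the $\Omega(n+k^3)$ lower bound conjectured in [3].

Most of the ingredients are old. Lemma 2.1 is the observation behind the LP algorithms of Clarkson [8] and Seidel [24], applied to local minima. The estimate for a single color in Lemma 2.2 is Clarkson's sampling bound [8], proved in the manner of Gärtner and Welzl [15]. Sampling at rate about $1/k$ goes back to Clarkson and Shor [9], and is known to give Monte Carlo algorithms for our problem [3, 17]. Bracketing the answer between two sampled points is familiar from Floyd and Rivest's selection algorithm [14]. Reporting by convex layers is due to Chazelle, Guibas, and Lee [7]. What we add is the pivot, which turns such samples into a guaranteed bound, and its repeated use on flats of decreasing dimension.

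**Applications.** Both algorithms also find the least $k$ with $I_k\ne\emptyset$ within the same bounds. As in [3], try the values $\lceil n^{1/d}\rceil 2^i$ for $i=0,1,\dots$, capped at $n-1$. The costs grow geometrically, and the smallest violation count computed in the first successful run is the answer. Each of the following can thus be found in $O((n+k^3)\log n)$ expected time:

- For $n$ red and blue points in $\mathbb R^3$, a nonvertical plane minimizing the total number $k$ of red points strictly above it and blue points strictly below it.
- For $n$ points in $\mathbb R^3$ and a given $\delta\ge0$, a nonvertical plane minimizing the number $k$ of points at vertical distance more than $\delta$ from it.

## 2 A 2-d algorithm based on pivots

We state the definitions and lemmas for any constant dimension $d$. We may assume that the objective is the first coordinate. Order the points lexicographically, reading $p\prec q$ as "$p$ is to the left of $q$."

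As usual in LP, we work inside a box $B=[-M,M]^d$, where $M$ is a symbolic, arbitrarily large number. The points that we compute have coordinates affine in $M$, so each comparison takes constant time. Since $I_k$ is a finite union of closed polyhedra, the box affects neither feasibility nor a finite optimal value. The original problem is unbounded exactly when the optimal value in $B$ depends on $M$.

A *local minimum* is a point $q$ that, for some $j\le k$, is the leftmost point of $I_j\cap B$ in a neighborhood of $q$. The optimum is a local minimum.

**Pivots.** Let $m=2k+1$. Give each halfspace one of $m$ colors, independently and uniformly at random. Let $P_i$ be the intersection of $B$ with all halfspaces of color $i$.

For a compact convex set $F\subseteq B$, let $p_i$ be the leftmost point of $F\cap P_i$. If this set is empty, let $p_i$ be a dummy symbol $\bot$, with $V(\bot)=\emptyset$. List $p_1,\dots,p_m$ from left to right, keeping repetitions and putting the dummies last. A *left pivot* of $F$ is a uniformly random entry among the first $k+1$. A *right pivot* is defined in the same way with left and right exchanged.

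A point $q\in F\cap I_k$ violates halfspaces of at most $k$ colors, so it lies in at least $k+1$ of the sets $F\cap P_i$. At least $k+1$ entries of the list are therefore $\preceq q$. Thus, whatever the random choices, the left and right pivots $a,b$ of $F$ satisfy

$$q\in F\cap I_k\quad\Longrightarrow\quad a,b\ne\bot\ \text{ and }\ a\preceq q\preceq b. \tag{1}$$

Here is the algorithm for $d=2$.

1. Compute a left pivot $p$ of $B$ and the list $V(p)$. Repeat with a new coloring until $|V(p)|\le12m$. If $p=\bot$, report that $I_k$ is empty and stop.

2. Color $H$ afresh. For each $h\in V(p)$, compute left and right pivots $a_h,b_h$ of the segment $B\cap\partial h$. Discard $h$ unless both are points and $a_h\preceq b_h$.

3. For the remaining $h$, compute the lists $V(a_h)$ and $V(b_h)$.

4. The *candidates* are $p$, the points $a_h$, and the points where a segment $a_hb_h$ meets the boundary of a halfplane in $V(a_h)$. Count the violations of every candidate. Return the leftmost candidate with at most $k$ violations, or report that $I_k$ is empty if there is none.

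Correctness follows from (1) and the next lemma.

**Lemma 2.1** *If $q$ is a local minimum, $p\in B$, and $p\prec q$, then $q$ lies on the boundary of a halfspace in $V(p)$.*

**Proof:** Move from $q$ a short distance toward $p$, to a point $q'\in B$. Since $q'\prec q$, local minimality implies that $q'$ violates a halfspace $h$ containing $q$. If the move is short enough, this forces $q\in\partial h$. Also $p\notin h$, since otherwise $h$ would contain the whole segment $pq$. □

Let $q$ be a local minimum. By (1) and the lemma, either $q=p$ or $q\in\partial h$ for some $h\in V(p)$. In the latter case, (1) shows that $h$ is not discarded and that $q$ lies on the segment $a_hb_h$. By the lemma again, either $q=a_h$ or $q$ lies on the boundary of a halfplane in $V(a_h)$. So every local minimum is a candidate, and the algorithm is correct.

For the running time, we need to know that pivots violate few constraints.

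**Lemma 2.2** *If $F$ is fixed before the coloring is chosen, then a left or right pivot $a$ of $F$ satisfies $\mathbf E|V(a)|\le2(d+1)m$.*

**Proof:** Consider a left pivot; the other case is symmetric. For $R\subseteq H$, let $p(R)$ be the leftmost point of $F\cap\bigcap R$, or $\bot$ if there is none. Call $h\in R$ *essential* if $p(R\setminus\{h\})\ne p(R)$.

At most $d+1$ members of $R$ are essential. Indeed, the points of $F$ to the left of $p(R)$ form a convex set $F'$ disjoint from $\bigcap R$, where we take $F'=F$ if $p(R)=\bot$. By Helly's theorem, a subset of at most $d+1$ members of $R$ already has no common point in $F'$. Removing a member outside this subset does not change $p(R)$.

Now let $R$ be the set of halfspaces of color $i$, so that $p(R)=p_i$. For $h\in H$, let $A_h$ be the event that $h\in V(p(R\setminus\{h\}))$. If $h\in V(p_i)$, then $h\notin R$, so $A_h$ occurs. The event $A_h$ is independent of the event $h\in R$, which has probability $1/m$. If both occur, then $h$ is essential. Hence

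$$\mathbf E|V(p_i)|\ \le\ \sum_{h\in H}\Pr[A_h]\ =\ m\sum_{h\in H}\Pr[A_h\text{ and }h\in R]\ \le\ (d+1)m.$$

Given the coloring, each index $i$ supplies the pivot with probability at most $1/(k+1)$. Therefore

$$\mathbf E|V(a)|\ \le\ \frac1{k+1}\sum_{i=1}^m\mathbf E|V(p_i)|\ \le\ 2(d+1)m.\qquad\square$$

The implementation uses the following textbook facts [6, 22]. The intersection of $r$ halfplanes, or the convex hull of $r$ points in the plane, can be computed in $O(r\log r)$ time. Given a convex $r$-gon, binary search finds its intersection with a line, or an extreme vertex in a given direction, in $O(\log r)$ time.

**Steps 1 and 2: computing the pivots.** For one coloring, the polygons $P_1,\dots,P_m$ take $O(n\log n)$ total time to build. A trial in step 1 thus costs $O(n\log n)$, with $V(p)$ found by testing every halfplane. By Lemma 2.2 and Markov's inequality, a trial succeeds with probability at least $1/2$.

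In step 2, we intersect each of at most $12m$ lines with each of the $m$ new polygons, and sort the endpoints on each line. This takes $O(m^2\log n)$ time. Let $K$ be the total length of the lists required in step 3. The lines were chosen before the new coloring, so Lemma 2.2 and linearity of expectation give

$$\mathbf EK\le 24m\cdot6m=144m^2.$$

**Step 3: listing the violations.** There are only $O(m)$ distinct points $a_h,b_h$, so we can afford to peel them into convex layers naively: compute the convex hull, remove its vertices, and repeat. This takes $O(m^2\log n)$ time.

For each halfplane $g\in H$, visit the layers from the outside in. In the current layer, find a vertex extreme in the direction of the outward normal of $g$. If it belongs to $g$, stop, since $g$ then contains this layer and all deeper ones. Otherwise, the vertices outside $g$ are consecutive along the layer. Walk in both directions from the extreme vertex to find them, add $g$ to their lists, and continue with the next layer.

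Every layer visited, except possibly the last, yields a list entry. The total time for these searches is thus $O((n+K)\log n)$.

**Step 4: counting along a segment.** A halfplane containing $a_h$ and $b_h$ contains the segment between them. So only members of $V(a_h)\cup V(b_h)$ are violated anywhere on this segment. Each is violated either on the whole segment or on a half-open interval at one end. The candidates on the segment are $a_h$ and some of the endpoints of these intervals. Sorting the endpoints and scanning them gives the number of intervals containing each candidate, which is its number of violations. Over all $h$, this takes $O((m+K)\log n)$ time.

Adding the costs of the four steps gives Chan's theorem.

**Theorem 2.3** *LP with at most $k$ violations, for any $n$ closed halfplanes in $\mathbb R^2$, has a Las Vegas algorithm with expected running time $O((n+k^2)\log n)$.*

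**Remarks.** To list exactly the local minima of $I_0,\dots,I_k$, assume general position, as in [3]. A candidate $q$ in the interior of $B$ lies on exactly two bounding lines, known from its construction. It is a local minimum if and only if $|V(q)|\le k$ and $q$ is the leftmost point in the intersection of those two halfplanes. This is a constant-time test, and duplicates can be removed by sorting.

Chan reduces the factor $\log n$ to $L=\log(k+2)$ by switching to another algorithm for small $k$. Here small changes suffice. In step 1, find each $p_i$ by linear-time LP [11, 20]. In step 2, cut the color classes into at most $m+n/m$ blocks of at most $m$ halfplanes, and build one polygon per block. Each $\partial h\cap P_i$ is then the intersection of the intervals given by the blocks of color $i$, so the step costs $O((n+m^2)L)$. The layers in step 3 already have size $O(m)$. Finally, repeat steps 2 and 3 until $K\le288m^2$, which takes at most two trials in expectation. Sorting in step 4 then costs $O(L)$ per item, and the total expected time is $O((n+k^2)\log(k+2))$.

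Chan also asks whether $O(n)$ space is enough. We can achieve this in Theorem 2.3 by replacing step 3 with a halfplane range reporting structure [5, 7]. In dual form, it takes $O(n\log n)$ preprocessing time and $O(n)$ space, and returns $V(q)$ in $O(\log n+|V(q)|)$ time. We then process one $h$ at a time and retain only the best candidate.

## 3 A 3-d algorithm based on pivots

In 3-d we pass from the box to planes, and then from planes to lines. Each of the first three steps uses its own independent coloring.

1. Compute a left pivot $p$ of $B$ and the list $V(p)$.

2. For each $h\in V(p)$, compute a left pivot $p_h$ of the polygon $B\cap\partial h$ and the list $V(p_h)$.

3. For each $h\in V(p)$ and $g\in V(p_h)$, compute left and right pivots $a,b$ of $B\cap\partial h\cap\partial g$. If both are points and $a\preceq b$, keep the segment $ab$ and compute $V(a)$ and $V(b)$.

4. The candidates are $p$ and the $p_h$ (omitting dummies) and, for each segment $ab$ kept, the point $a$ and the points where $ab$ meets the boundary of a halfspace in $V(a)$. Count their violations and answer as before.

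In step 3, the point $p_h$ lies on $\partial h$ but not on $\partial g$. The two planes are therefore distinct, and meet in a line or not at all.

For correctness, let $q$ be a local minimum, and apply (1) and Lemma 2.1 three times. First, $q=p$ or $q\in\partial h$ for some $h\in V(p)$. In the latter case, $q=p_h$ or $q\in\partial g$ for some $g\in V(p_h)$. If $q\in\partial g$, then $q$ lies on the corresponding segment $ab$, and it either equals $a$ or lies on the boundary of a halfspace in $V(a)$. So $q$ is a candidate.

We use three standard results in place of the planar searches.

- **(A)** The intersection of $r$ halfspaces in $\mathbb R^3$ can be built and stored in a Dobkin–Kirkpatrick hierarchy in $O(r\log r)$ time. Its intersection with a query line can then be found in $O(\log r)$ time [10, 22].
- **(B)** A linear function can be minimized over the intersection of a constant number of polytopes stored in such hierarchies, each of size $O(n)$, in $O(\log^3n)$ expected time [12]. For the lexicographic minimum, we use $x+\varepsilon y+\varepsilon^2z$ with $\varepsilon$ infinitesimal.
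- **(C)** After $O(n\log n)$ expected preprocessing time, $V(q)$ can be reported for a query point $q$ in $O(\log n+|V(q)|)$ expected time. This is the dual form of 3-d halfspace range reporting [2].

Building (A) for all the polytopes $P_i$ of the three colorings, and (C) for $H$, takes $O(n\log n)$ expected time. Step 1 fits within this bound, and Lemma 2.2 gives $\mathbf E|V(p)|\le8m$.

**Step 2: pivots on planes.** The set $P_i\cap\partial h$ is the intersection of $P_i$ with the two closed pieces into which $\partial h$ cuts $B$. Each $p_h$ is therefore found by $m$ applications of (B) and a sort, and $V(p_h)$ is found by (C). Let $N=\sum_h|V(p_h)|$. Conditioning on step 1 and applying Lemma 2.2, we get

$$\mathbf EN\le8m\,\mathbf E|V(p)|\le64m^2.$$

The step takes $O(m^2\log^3n)$ expected time. This is $O(m^3\log n)$ if $m\ge\log^2n$, and $O(\log^7n)=O(n)$ otherwise.

**Steps 3 and 4: pivots and counts on lines.** There are at most $N$ lines. By (A), the two pivots on each take $O(m\log n)$ time. Let $K$ be the total length of the lists $V(a)$ and $V(b)$. Conditioning on the first two steps and applying Lemma 2.2, we get

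$$\mathbf EK\le16m\,\mathbf EN=O(m^3).$$

We obtain the lists from (C) and count along each segment exactly as in step 4 of Section 2. The expected cost of the two steps is $O((m\,\mathbf EN+\mathbf EK)\log n)=O(m^3\log n)$. This establishes the following.

**Theorem 3.1** *LP with at most $k$ violations, for $n$ closed halfspaces in $\mathbb R^3$, has a Las Vegas algorithm with expected running time $O((n+k^3)\log n)$.*

**Remark.** Since $k^3\le k^{11/4}n^{1/4}$, this implies Chan's 3-d theorem. The larger term in [3] comes from counting the violations of $O(k^3)$ candidates by halfspace range counting. Our candidates come already grouped on segments, where sorting does the counting.

## 4 Conclusions

A random partition into $2k+1$ groups can replace the level constructions and shallow cuttings in Chan's algorithms for the general 2-d and 3-d problems. We have not treated his extension to nonlinear convex constraints, or his separate results for the feasible case.

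The question in [3] of an $O(n\log k+k^2)$ bound in the plane is not settled here. Nor is the complexity of the problem for $d\ge4$. There, (1) and the two lemmas still reduce the search to $O(m^{d-1})$ segments in expectation, but the polytope and reporting queries become more expensive.
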